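# The Minimax Number of Coordinate Readings in the Parameter Tracking Problem with Disturbances of Bounded Energy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider real-time tracking of a vector parameter that is a known linear function of a disturbance of bounded energy, using exact readings of its individual coordinates. We give a deterministic polling rule that guarantees accuracy $\varepsilon$ with a total number of readings bounded by an explicit function of the eigenvalues of the model. For every spectrum whose largest eigenvalue exceeds $\varepsilon^2$, this function is asymptotically exact as the multiplicities of the eigenvalues grow: on the worst model with that spectrum, no deterministic procedure does better, even an adaptive and nonlinear one. For stationary models with finite memory the schedule can be made cyclic. For a parameter whose increments are bounded in mean square in any ellipsoidal norm, a cyclic coordinate schedule loses at most a factor $\pi/\ln 5<2$ in accuracy to arbitrary deterministic linear measurements, in the noiseless case as the average measurement rate tends to zero.

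*Keywords*: parameter tracking, cyclic approach, sensor scheduling, unknown but bounded disturbances, minimax estimation, sampling recovery

## 1. INTRODUCTION

A sensor network that follows many objects can seldom observe all of them at once. Limits on energy, computation and communication force it to handle only a part of the state vector at each step. The designer has to decide which parts to observe and when, and needs to know how many observations a prescribed accuracy will cost.

Methods that process a parameter vector part by part were studied by Spall [1], and their efficiency was analyzed by Hernandez and Spall [2]. Granichin and Erofeeva [3] combined this cyclic approach with the tracking algorithm of [4]. They bounded the error for a given partition of the coordinates and named the rational use of the sensors as a subject for further work. For Gaussian disturbances, sensor scheduling has been studied through convex relaxation [5] and approximation by periodic schedules [6]. The work [7] bounds the optimal error for correlated Wiener sources in terms of their marginal and conditional variances.

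When estimates may be postponed until all data have been collected, the question belongs to the theory of sampling recovery. Krieg and Ullrich [8] showed that point values achieve the polynomial error rate of arbitrary linear measurements when the singular numbers are square summable. A bound that is sharp up to constants was obtained in [9] and made constructive in [10]. Cai, Xu and Xu [11] studied the equivalent column selection problem by interlacing polynomials. These methods reconstruct early values from late observations, so they cannot be used for tracking.

The closest sequential result is due to Cohen, Musco and Pachocki [12]. Building on [13], they select matrix rows online at random and bound their expected number by a logarithmic determinant, up to a constant factor. Their lower bound concerns spectral approximation by algorithms that do not know the future rows.

We consider a known linear model, a disturbance of bounded energy, deterministic procedures and a budget on the total number of exact readings. In this setting we determine the cost of real-time tracking as a function of the spectrum. Theorem 1 bounds the cost by an explicit function $\Psi$. Theorem 2, the main result, shows that $\Psi$ is the exact worst-case cost for every spectrum that requires any readings, in the limit of large multiplicities. The lower bound holds although the whole model is known in advance. It shows that the real-time requirement alone can raise the cost by an unbounded factor. To our knowledge, neither the function $\Psi$ nor such a lower bound has been obtained before.

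Section 2 states the problem, the algorithm and the two theorems. Section 3 passes to cyclic schedules and compares them with arbitrary linear measurements for a drifting parameter. Section 4 gives examples, and Section 5 lists the remaining questions. All proofs are in the Appendix.

## 2. TRACKING BY READINGS OF INDIVIDUAL COORDINATES

### 2.1. Tracking under a Disturbance of Bounded Energy

Let
$$\theta_t=\Phi_t w\in\mathbb R^d,\qquad t=1,\dots,T, \tag{1}$$
where the matrices $\Phi_t$ are known. The unknown finite-dimensional vector $w$ collects the initial state and all disturbances. Every linear state-space model, stationary or not, has this form on a finite horizon.

At time $t$ a *procedure* reads some coordinates of $\theta_t$ and then issues an estimate $\widehat\theta_t$. Each choice of a coordinate and each estimate may be an arbitrary deterministic function of the earlier readings.

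**Definition.** A procedure has *accuracy* $\varepsilon$ if $\sum_t\|\widehat\theta_t-\theta_t\|^2\le\varepsilon^2$ whenever $\|w\|\le1$. We denote by $N(\varepsilon)$ the least worst-case number of readings among such procedures.

The *spectrum* of the model is the list $\lambda=(\lambda_1\ge\lambda_2\ge\dots)$ of nonzero eigenvalues of
$$K=\sum_{t=1}^T\Phi_t^{\mathrm T}\Phi_t .$$

### 2.2. Observation of a Group of Moving Objects

As in [3], let $\theta_t$ be the joint state of several objects, with loss $f_t(x)=\frac12\|x-\theta_t\|^2$. For a trial perturbation $h$ we have
$$f_t(x+h)-f_t(x-h)=2h^{\mathrm T}(x-\theta_t).$$
A difference of two values of the loss is therefore a linear measurement of $\theta_t$. Perturbing one coordinate, as in the cyclic approach, reads that coordinate. Perturbing all coordinates simultaneously gives a general linear measurement. The two kinds of measurements are compared in Section 3.2, where noise is also allowed.

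### 2.3. The Polling and Estimation Algorithm

List the rows of $\Phi_1/\varepsilon,\dots,\Phi_T/\varepsilon$ in time order as $a_1^{\mathrm T},\dots,a_{dT}^{\mathrm T}$. The numbers $z_i=a_i^{\mathrm T}w$ are the coordinates of the trajectory divided by $\varepsilon$.

**Algorithm.**

1. *Initialization.* Choose $y>0$. Set $P=I$, $\widetilde P=(I+yK/\varepsilon^2)^{-1}$ and $\widehat w=0$.

2. *Iteration* for $i=1,\dots,dT$. Put $a=a_i$, $p=a^{\mathrm T}Pa$ and $\widetilde p=a^{\mathrm T}\widetilde Pa$.

   a. If $p>0$ and $p\ge(1+y)\widetilde p$, read $z_i$ and set
   $$\widehat w:=\widehat w+\frac{Pa}{p}(z_i-a^{\mathrm T}\widehat w),\qquad P:=P-\frac{Paa^{\mathrm T}P}{p},\qquad \widetilde P:=\widetilde P-\frac{\widetilde Paa^{\mathrm T}\widetilde P}{\widetilde p}.$$

   b. Otherwise skip the reading and set
   $$P:=P+\frac{Paa^{\mathrm T}P}{1-p},\qquad \widetilde P:=\widetilde P+\frac{(1+y)\widetilde Paa^{\mathrm T}\widetilde P}{1-(1+y)\widetilde p}.$$

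   c. Issue the estimate $\widehat z_i=a^{\mathrm T}\widehat w$.

The recursions for $P$ and $\widehat w$ form a standard $H_\infty$ filter [14]. The new element is the rule that selects the readings. The ratio $p/\widetilde p$ is large when the uncertainty in the current coordinate is strongly tied to the rest of the trajectory. The schedule does not depend on the data and can be computed beforehand.

### 2.4. Upper Bound on the Number of Readings

For $x\ge0$ define
$$\varphi_y(x)=\begin{cases}\dfrac{\ln(1+yx)}{\ln(1+y)},& y>0,\\[3mm] \dfrac{(1+y)x}{1+yx},& -1<y\le0,\end{cases}\qquad\qquad \Psi(\lambda)=\inf_y\sum_j\varphi_y(\lambda_j). \tag{2}$$
The infimum is taken over *admissible* $y$, that is, those with $y>-1$ and $1+y\lambda_1>0$.

**Theorem 1.** *For every model (1) with spectrum $\lambda$ and every $\varepsilon>0$, there are a fixed schedule with at most $\Psi(\lambda/\varepsilon^2)$ readings and a linear real-time estimator such that*
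$$\sum_t\|\widehat\theta_t-\theta_t\|^2\le\varepsilon^2\|w\|^2\quad\text{for all }w. \tag{3}$$
*For each $y>0$, the Algorithm is well defined, satisfies (3), and makes at most*
$$\frac{\ln\det(I+yK/\varepsilon^2)}{\ln(1+y)} \tag{4}$$
*readings.*

Theorem 1 is proved in the Appendix.

For example, let $\lambda_j\le cj^{-\alpha}$ with $\alpha>1$. Taking $y=e^\alpha$ in (4) and bounding the sum over $j$ by an integral gives
$$N(\varepsilon)\le e\,\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,(c/\varepsilon^2)^{1/\alpha}.$$
If the leading eigenvalues equal $cj^{-\alpha}$ down to the level $\varepsilon^2$, then at least $(c/\varepsilon^2)^{1/\alpha}-1$ measurements are needed, even with arbitrary linear measurements and postponed estimates. Thus the polynomial rates of [9] are attainable in real time with a small explicit constant.

### 2.5. Exactness of the Bound

Let $\mathcal N_r(\lambda,\varepsilon)$ be the largest value of $N(\varepsilon)$ over all models (1), with any $d$ and $T$, whose spectrum consists of the numbers $\lambda_j$, each repeated $r$ times. If $\lambda_1\le\varepsilon^2$, the zero estimate has accuracy $\varepsilon$ and no readings are needed. The next theorem covers all other spectra.

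**Theorem 2.** *If $\lambda_1\ge\dots\ge\lambda_J>0$ and $\lambda_1>\varepsilon^2$, then*
$$\lim_{r\to\infty}\frac{\mathcal N_r(\lambda,\varepsilon)}{r}=\Psi(\lambda/\varepsilon^2). \tag{5}$$

Theorem 2 is proved in the Appendix.

The main difficulty is that a procedure may concentrate its readings in bursts at moments of its own choice. The proof builds a model with many nested time scales in which bursts give no advantage.

## 3. CYCLIC SCHEDULES ON AN INFINITE HORIZON

### 3.1. Stationary Models

Let $\theta_t=\sum_{i=0}^{q}H_iw_{t-i}$, where $w_t=0$ for $t\le0$. Put $H(\omega)=\sum_jH_je^{-\mathrm ij\omega}$ and $\Sigma(\omega)=H(\omega)H(\omega)^*$. Define
$$k_*=\inf_y\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{tr}\varphi_y\big(\Sigma(\omega)/\varepsilon^2\big)\,d\omega,$$
where $y$ must be admissible at every frequency.

**Corollary.** *For every $k>k_*$, there are a periodic schedule with at most $k$ readings per step on average and a linear estimator that satisfy (3) on every horizon.*

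*Conversely, let $\lambda$ be as in Theorem 2. There are stationary models in which the nonzero eigenvalues of every $\Sigma(\omega)$ are the $\lambda_j$ repeated $r$ times, and every procedure satisfying (3) on all horizons needs at least $(1-o(1))k_*$ readings per step on average as $r\to\infty$.*

The Corollary is proved in the Appendix.

### 3.2. A Drifting Parameter Observed in Arbitrary Noise

Consider the drift model
$$\theta_t=\theta_{t-1}+Q^{1/2}w_t,\qquad\theta_0=0,$$
with a known positive definite $d\times d$ matrix $Q$. A measurement now returns $h^{\mathrm T}\theta_t+v$, where the procedure chooses the unit vector $h$ and $v$ is noise. A procedure has *rate* $k$ if it makes at most $kT+o(T)$ measurements up to time $T$. Its *risk* is
$$\limsup_{T\to\infty}\ \sup\Big(\frac1T\sum_{t\le T}\|\widehat\theta_t-\theta_t\|^2\Big)^{1/2}.$$
The supremum is taken over all disturbances with $\sum_{t\le T}\|w_t\|^2\le T$ and $\sum v^2\le\sigma^2kT$. No statistical assumptions are made. For $Q=\delta^2I$ this class contains every drift with $\|\theta_t-\theta_{t-1}\|\le\delta$.

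Let $R_{\rm lin}(k)$ be the infimum of the risk over all deterministic procedures of rate $k$. Let $R_{\rm cyc}(k)$ be the infimum over periodic schedules of coordinate readings with linear estimators.

**Theorem 3.** *For every $Q\succ0$, $\sigma\ge0$ and $0<k\le d$,*
$$\max\Big\{\frac2\pi\,\frac{\operatorname{tr}Q^{1/2}}k-\|Q\|^{1/2},\ \sigma\sqrt d\Big\}\le R_{\rm lin}(k)\le R_{\rm cyc}(k)\le\frac2{\ln5}\,\frac{\operatorname{tr}Q^{1/2}}k+4\sigma\sqrt d. \tag{6}$$
*In particular, for $\sigma=0$,*
$$\limsup_{k\to0}\frac{R_{\rm cyc}(k)}{R_{\rm lin}(k)}\le\frac\pi{\ln5}<1.96.$$

Theorem 3 is proved in the Appendix.

## 4. EXAMPLES

The numbers below are computed from the formulas above.

*A group with one fast mode of motion.* Let $\sigma=0$ and $d\ge200$. Let $Q$ have one eigenvalue $\delta^2$ and $d-1$ eigenvalues $(\delta/d)^2$, with arbitrary eigenvectors. Then (6) gives
$$1.27\,\delta/k-\delta\le R_{\rm lin}(k)\le R_{\rm cyc}(k)\le2.49\,\delta/k .$$
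For comparison, suppose that each coordinate is read once per cycle of length $d/k$ and its estimate is held between readings. On uniform motion along the first eigenvector, the error is approximately $\delta d/(\sqrt3\,k)$ for long cycles. A suitable schedule and estimator remove the factor $d$.

*The cost of real time.* Let $\varepsilon=1$ and $\lambda=(\Lambda,1/J,\dots,1/J)$, with $J$ small eigenvalues and $\Lambda\ge100$. If estimates may be postponed, $4r$ readings suffice for every model with this spectrum repeated $r$ times; see the Remark in the Appendix. In real time, the limit in (5) tends, as $J\to\infty$, to
$$\inf_{y>0}\frac{\ln(1+y\Lambda)+y}{\ln(1+y)}.$$
This is about $6.2$ for $\Lambda=100$ and is asymptotic to $\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$.

## 5. CONCLUSION

For known linear models with disturbances of bounded energy, the function (2) gives the worst-case number of exact coordinate readings required by deterministic real-time tracking. It is an upper bound for every model and is attained in the limit of large multiplicities. The same polling rule yields cyclic schedules whose risk for a drifting parameter is governed by $\operatorname{tr}Q^{1/2}$.

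The budgets considered here are total or average, and all readings reach one estimator. The exact cost under a strict limit at every step, or under the communication constraints of [3], remains open. The lower bounds do not cover the expected error of randomized procedures, and the constant $\pi/\ln5$ is not claimed to be optimal.

## APPENDIX

Dividing $\Phi_t$ by $\varepsilon$, we assume $\varepsilon=1$ until the proof of Theorem 3. For a set $S$ of read indices put
$$E_i=\{x:\ a_l^{\mathrm T}x=0\ \text{ for } l\in S,\ l\le i\},\qquad M_i(x)=\|x\|^2-\sum_{l\le i}(a_l^{\mathrm T}x)^2 .$$
The following lemma is a form of the classical solvability criterion for $H_\infty$ estimation [14, 15].

**Lemma 1.** (a) *If $M_i$ is positive definite on $E_i$ for every $i$, then the recursions for $P$ and $\widehat w$, with readings at $S$, are well defined and give (3).*

(b) *If a procedure has accuracy 1 and reads the set $S$ when $w=0$, then*
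$$M_{td}\ge0\ \text{ on }E_{td},\qquad t=1,\dots,T. \tag{A.1}$$

**Proof.** (a) By the rank-one inversion formulas, the matrix $P$ after step $i$ is the inverse of $M_i$ on $E_i$, extended by zero. Consider
$$\|x\|^2-\sum_{l\le i}(a_l^{\mathrm T}x-\widehat z_l)^2$$
on the affine space of vectors $x$ that agree with the readings up to step $i$. This function is strictly convex. By induction, its minimizer is $\widehat w$ and its minimum is nonnegative. Indeed, a skip subtracts $(a_i^{\mathrm T}(x-\widehat w))^2$, which changes neither the stationary point nor the value there. A reading restricts the function to a hyperplane on which the new term vanishes, and moves the minimizer as in step 2a. Evaluating at $x=w$ gives (3).

(b) For a unit vector $x\in E_{td}$, the disturbances $x$ and $-x$ give zero readings, and hence the same estimates, up to time $t$. For one of them the squared error is at least $\sum_{s\le t}\|\Phi_sx\|^2$. ∎

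**Proof of Theorem 1.** Let $y>0$. Put
$$\widetilde M_i(x)=M_i(x)+y\sum_{l>i}(a_l^{\mathrm T}x)^2,\qquad D_i=\frac{\det\widetilde M_i|_{E_i}}{\det M_i|_{E_i}}.$$
We show by induction that $M_i$ is positive definite on $E_i$. Then so is $\widetilde M_i\ge M_i$, and its inverse is the matrix $\widetilde P$ of the Algorithm.

Consider step $i$. If $p=0$, then $a_i\perp E_{i-1}$ and nothing changes. Assume $p>0$.

Suppose that $z_i$ is read. Restriction to the hyperplane $a_i^\perp$ multiplies the two determinants by $\widetilde p/c$ and $p/c$, where $c$ is the squared length of the projection of $a_i$ onto $E_{i-1}$. Positive definiteness is preserved, and
$$D_i=D_{i-1}\,\widetilde p/p\le D_{i-1}/(1+y).$$

Suppose that $z_i$ is skipped, so $p<(1+y)\widetilde p$. Since $\widetilde M_{i-1}(x)\ge M_{i-1}(x)+y(a_i^{\mathrm T}x)^2$, we have $\widetilde p\le p/(1+yp)$. These two inequalities give $p<1$, so $M_i$ is positive definite. Moreover,
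$$D_i=D_{i-1}\,\frac{1-(1+y)\widetilde p}{1-p}\le D_{i-1}.$$

Since $D_0=\det(I+yK)$ and $D_{dT}=1$, we obtain (4). Lemma 1(a) gives (3).

Now let $y\le0$ be admissible. Apply the result just proved, with a parameter $y'\downarrow0$, to the vectors $\sqrt{1+y}\,(I+yK)^{-1/2}a_i$. The number of readings is an integer, so for small $y'$ we get a set $S$ with
$$|S|\le\operatorname{tr}\big[(1+y)K(I+yK)^{-1}\big]$$
and
$$(1+y)\sum_{l\le i}(a_l^{\mathrm T}x)^2<\|x\|^2+y\,x^{\mathrm T}Kx\quad\text{for all }i\text{ and }0\ne x\in E_i. \tag{A.2}$$
As $y\le0$, the last term is at most $y\sum_{l\le i}(a_l^{\mathrm T}x)^2$. Hence $M_i$ is positive definite on $E_i$, and Lemma 1(a) applies. Taking the smallest schedule over all admissible $y$ proves the theorem. ∎

**Remark.** The same substitution gives (A.2) for $y>0$, and at $i=dT$ it yields $x^{\mathrm T}Kx\le\|x\|^2$ on $E_{dT}$. Thus minimum-norm interpolation at the end of the horizon has accuracy 1 with at most $\sum_j(1+y)\lambda_j/(1+y\lambda_j)$ readings. This is a bound of the kind studied in [11]. Section 4 uses $y=1$.

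For Theorem 2 we need two more lemmas. Given $\mu_1\ge\dots\ge\mu_J>0$, put
$$G(z)=\sum_j\frac{\mu_j}{1+\mu_jz},\qquad z>-1/\mu_1.$$
The function $G$ decreases from $\infty$ to $0$, and $zG(z)$ increases.

**Lemma 2.** *For $x,c\ge0$, the quantity $(x+z)(c+G(z))$ is a convex function of $g=G(z)$. In particular, its sublevel sets in $z$ are intervals.*

**Proof.** Since $G$ is convex and decreasing, $z$ is convex in $g$. The function $1/G$ is proportional to the harmonic mean of the numbers $z+1/\mu_j$, so it is concave and increasing. Hence $z=\zeta(1/g)$ with $\zeta$ convex, and the perspective $gz=g\zeta(1/g)$ is convex in $g$. The quantity in question is $xc+xg+cz+gz$. ∎

**Lemma 3.** *For every $\mu$ and $\rho>1$ there is a doubly stochastic $n\times n$ matrix $b$ with the following property. Let $\nu_1,\dots,\nu_n\ge0$ have mean at most $\kappa$, where $\kappa>0$. Suppose that for every $t\le n$ there are numbers $p_s>0$, $s\le t$, and $Z_u>-1/\mu_1$, $u\le n$, such that*
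$$p_s\ge\sum_ub_{su}G(Z_u),\qquad Z_u\le\sum_{s\le t}b_{su}\Big(\frac{\nu_s}{p_s}-1\Big). \tag{A.3}$$
*Then $\Psi(\mu/\rho)\le\rho^3\kappa$.*

**Proof.** *1. The matrix.* Choose $L\ge1$ with $\rho^{-L}\mu_1<1$, and put $x_l=\rho^{l-L}$. Choose an integer $H>6$ with $(1+3/H)^{L+1}\le\rho$. Put $B=H^2$ and $n=B^L$.

Divide $\{1,\dots,n\}$ into consecutive *windows of level $l$*, each of length $B^l$, for $l=0,\dots,L$. Each window of level $l+1$ has $B$ children of level $l$.

For $l<L$, put $b^{(l)}_{su}=1/(HB^l)$ if $s$ and $u$ lie in one window of level $l+1$ and the child containing $u$ is among the $H$ children that cyclically precede the child containing $s$. Otherwise put $b^{(l)}_{su}=0$. Define
$$b=x_0I+\sum_{l<L}(x_{l+1}-x_l)\,b^{(l)}.$$
The restriction of $b$ to a window of level $l$ has row and column sums $x_l$. In particular, $b$ is doubly stochastic.

*2. The time $t$.* Put $\kappa_l=\kappa(1+3/H)^{L-l}$. We choose windows $W_L\supset\dots\supset W_0=\{t\}$ such that the mean of $\nu$ on $W_l$ is at most $\kappa_l$.

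Given $W_{l+1}$, let $\bar\nu_1,\dots,\bar\nu_B$ be the means on its children, and let $C_j=\sum_{i\le j}(\bar\nu_i-\kappa_l)$. For $j\le H$ we have $C_j\ge-H\kappa_l$, whereas
$$C_{B-H}\le B\kappa_{l+1}-(B-H)\kappa_l<-H\kappa_l.$$
So the minimum of $C_j$ over $0\le j\le B-H$ is attained at some $j>H$. Let $W_l$ be the $j$th child, and let $V_l$ be the union of the $H$ children before it.

The inequality $C_j\le C_{j-1}$ gives the required mean on $W_l$. The inequality $C_j\le C_{j-H-1}$ gives
$$\sum_{s\in V_l\cup W_l}\nu_s\le(H+1)B^l\kappa_l\le\rho\kappa\,|V_l|. \tag{A.4}$$
At every level the chosen child is not among the last $H$, so no cyclic wrap occurs. Consequently,
$$u\in V_l,\quad s\le t,\quad b_{su}>0\quad\Longrightarrow\quad s\in V_l\cup W_l. \tag{A.5}$$

*3. One inequality for each level.* Take the numbers in (A.3) for this $t$. Let $g_l$ be the mean of $G(Z_u)$ over $V_l$, and define $y_l$ by $G(x_ly_l)=g_l$. Put
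$$\tau_L=0,\qquad\tau_l=\tau_{l+1}+(\rho-1)x_lg_l .$$
Let $s\in W_{l+1}$ and $s\le t$. The sets $V_{l'}$ with $l'>l$ contribute $\tau_{l+1}$ to the first sum in (A.3). Also, $\sum_{u\in V_l}b_{su}\le x_{l+1}$. Therefore
$$p_s\ge\sum_{u\in V_l}b_{su}\Big(\frac{\tau_{l+1}}{x_{l+1}}+G(Z_u)\Big).$$
Multiply by $\nu_s/p_s$ and sum over $s\in V_l\cup W_l$, $s\le t$. For $u\in V_l$, the window of level $l$ containing $u$ precedes $t$. So (A.3) and (A.5) show that the sum of $b_{su}\nu_s/p_s$ over these $s$ is at least $Z_u+x_l$. By (A.4),
$$\frac1{|V_l|}\sum_{u\in V_l}(x_l+Z_u)\Big(\frac{\tau_{l+1}}{x_{l+1}}+G(Z_u)\Big)\le\rho\kappa .$$
For $y>-1$ with $1+x_l\mu_1y>0$, define
$$f_l(y)=(1+y)\big(\tau_{l+1}+x_lG(x_ly)\big).$$
Lemma 2, Jensen's inequality and $x_{l+1}=\rho x_l$ now give
$$f_l(y_l)\le\rho^2\kappa\quad\text{whenever }y_l>-1. \tag{A.6}$$

*4. Induction over the levels.* Put $F_l(y)=f_l(y)$ for $y\le0$. For $y>0$ let $F_l(y)$ be the following weighted mean of $f_l$:
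$$F_l(y)=\frac1{\ln(1+y)}\int_0^y\frac{f_l(y')}{1+y'}\,dy'=\frac{\tau_{l+1}y+\sum_j\ln(1+x_l\mu_jy)}{\ln(1+y)}.$$
We claim that for every $l<L$ there is a $y$ with $F_l(y)\le\kappa^*:=\rho^3\kappa$. Since $\inf F_{L-1}=\Psi(\mu/\rho)$, the claim proves the lemma.

If $x_l\mu_1<1$, then $F_l(y)\to0$ as $y\downarrow-1$. This covers $l=0$. Otherwise $y_l>-1$, and if $y_l\le0$ the claim follows from (A.6).

Let $y_l>0$. Since $zG(z)$ increases,
$$f_{l-1}(y_l)\le(1+y_l)(\tau_{l+1}+\rho x_lg_l)\le\rho f_l(y_l)\le\kappa^*.$$
By induction, $F_{l-1}(y)\le\kappa^*$ for some $y$. Suppose that $y<y_l$. Then $f_{l-1}\le\kappa^*$ at some point not exceeding $y$, and by Lemma 2 this inequality holds on all of $[y,y_l]$. The integral formula gives $F_{l-1}(y_l)\le\kappa^*$.

We may thus assume $y\ge y_l$. Then
$$\sum_j\ln\frac{1+x_l\mu_jy}{1+x_{l-1}\mu_jy}=\int_{x_{l-1}}^{x_l}xy\,G(xy)\,\frac{dx}x\le x_ly\,G(x_ly)\ln\rho\le(\tau_l-\tau_{l+1})\,y .$$
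Hence $F_l(y)\le F_{l-1}(y)\le\kappa^*$. ∎

**Proof of Theorem 2.** Theorem 1 gives $\mathcal N_r\le r\Psi(\lambda)$. For the converse, let $k>0$ and suppose that, for infinitely many $r$, every model with the given spectrum has a set $S$ satisfying (A.1) with $|S|\le kr$. By Lemma 1(b), it suffices to show that $k\ge\Psi(\lambda)$.

Fix $\rho>1$. Put $\lambda'=\lambda/\rho$ and $\mu=\lambda/\rho^2$, and take $b$ and $n$ from Lemma 3. Constants denoted by $C$ do not depend on $r$.

*1. The model.* Let $m=\lfloor r/n\rfloor$. Divide $\mathbb R^{nJm}$ into blocks $\alpha=(u,j)$ of dimension $m$. For $s\le n$, let $\Phi_s$ have $m^2$ rows $g^{\mathrm T}/m$. All entries of the vectors $g$ are independent centered Gaussian variables, with variance $v_{s\alpha}=b_{su}\lambda'_j$ in block $\alpha$.

Let $A_t$ be the matrix that equals $\lambda_j'\sum_{s\le t}b_{su}$ times the identity on block $(u,j)$. There are $m^2$ rows per step in dimension $O(m)$. The standard covariance estimate [16] therefore gives, with probability tending to one,
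$$\Big\|\sum_{s\le t}\Phi_s^{\mathrm T}\Phi_s-A_t\Big\|=o(1),\qquad t\le n. \tag{A.7}$$
Since $\lambda'_j<\lambda_j$, we can add $J(r-nm)$ dimensions and further time steps so that the spectrum is exactly $\lambda$ repeated $r$ times. We use (A.1) only for $t\le n$.

Fix $t\le n$ and write $A=A_t$, with value $A_\alpha$ on block $\alpha$. For a set $S$ of size at most $kr$, let $X$ have columns $g/\sqrt m$, one for each row in $S$ up to time $t$. Let $\Pi$ be the orthogonal projector onto $\ker X^{\mathrm T}$. For $0<\eta<1$ and $0\le\xi\le\xi_0:=1/(2\lambda_1)$ define
$$R^\eta(\xi)=(I-\xi A+XX^{\mathrm T}/\eta)^{-1},\qquad R^0(\xi)=\lim_{\eta\to0}R^\eta(\xi)=\sum_{i\ge0}\xi^i\,\Pi(\Pi A\Pi)^i\Pi .$$
Let $\gamma^\eta_\alpha(\xi)$ be the trace of the diagonal block $\alpha$ of $R^\eta(\xi)$, divided by $m$.

*2. Concentration for all sets $S$.* For $\eta>0$ we have $\|R^\eta\|\le2$ and $\|R^\eta X\|\le\sqrt{2\eta}$. Differentiating the inverse gives
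$$|d\gamma^\eta_\alpha|\le C(\eta m)^{-1/2}\|dX\|_F.$$
So, for fixed $S$, the quantity $\gamma^\eta_\alpha$ is a $C/(m\sqrt\eta)$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, used as in [17], it deviates from its mean by more than $m^{-1/4}$ with probability at most $2\exp(-\eta m^{3/2}/C)$.

There are only $\exp(O(m\ln m))$ sets $S$. By the union bound and a diagonal argument, we can fix realizations of the model for which (A.7) holds and $\gamma^\eta_\alpha(\xi)-\mathrm E\gamma^\eta_\alpha(\xi)\to0$, uniformly in $S$ and $t$, for all rational $\eta>0$ and $\xi$ in the stated ranges. The sets $S$ will be chosen after these realizations.

*3. The resolvent equations.* The following computation is the usual one for matrices with a variance profile [18]. Take the trace over block $\alpha$ in
$$R^\eta(I-\xi A+XX^{\mathrm T}/\eta)=I.$$
By the Sherman–Morrison formula, a read vector $g$ from time $s$ contributes
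$$\frac{g^{\mathrm T}I_\alpha R'g}{\eta m+g^{\mathrm T}R'g}.$$
Here $I_\alpha$ projects onto the block, and $R'$ is the resolvent with $g$ omitted.

For fixed $S$, the matrix $R'$ is independent of $g$ and has norm at most 2. Its block traces differ from those of $R^\eta$ by at most 2. Both quadratic forms have conditional variance $O(m)$. Together with Step 2, this shows that the expected contribution is
$$\frac{v_{s\alpha}\mathrm E\gamma^\eta_\alpha}{\eta+\sum_{\alpha'}v_{s\alpha'}\mathrm E\gamma^\eta_{\alpha'}}+o(1).$$
Let $S$ contain $\nu_sm$ rows from time $s$. Summing the contributions and using Step 2, we obtain, uniformly in $S$,
$$\gamma^\eta_\alpha\Big(1-\xi A_\alpha+\sum_{s\le t}\frac{\nu_sv_{s\alpha}}{p^\eta_s}\Big)=1+o(1),\qquad p^\eta_s=\eta+\sum_\alpha v_{s\alpha}\gamma_\alpha^\eta. \tag{A.8}$$

*4. Removing the regularization.* Let $\sigma_i$ be the nonzero singular values of $X$, and put
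$$\beta_\eta=\frac1m\sum_i\frac\eta{\eta+\sigma_i^2}.$$
Since $\frac12I\preceq I-\xi A\preceq I$, we have $0\le\gamma^\eta_\alpha-\gamma^0_\alpha\le2\beta_\eta$.

For fixed $S$, the rank of $X$ almost surely equals the size of a maximum matching in its pattern of nonzero variances. Group the matched pairs by row block and by time. This gives a square submatrix $X'$ of full rank whose diagonal consists of at most $n^2J$ square Gaussian blocks.

Block elimination writes $\det X'$ as a product of factors $\det(\Gamma+\Gamma')$, where $\Gamma$ is one of these blocks and $\Gamma'$ is independent of it. Let $\Gamma$ have order $\ell$ and entry variance $v/m$. Express $\det(\Gamma+\Gamma')^2$ as the product of the squared distances from each row to the span of the preceding rows. Conditionally, these distances stochastically dominate $(v/m)\chi^2_i$, $i=\ell,\dots,1$. As $\mathrm E\ln\chi_i^2\ge\ln i-2$, it follows that
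$$\mathrm E\ln(\det X')^2\ge-Cm.$$

The singular values of $X$ dominate those of $X'$, and $\mathrm E\sum\sigma_i^2\le Cm$. Hence $\mathrm E\sum\ln^+(\sigma_i^{-2})\le Cm$. Splitting the sum at $\sigma_i^2=\sqrt\eta$ gives
$$\mathrm E\beta_\eta\le\sqrt\eta+C/\ln(1/\eta).$$
Almost surely, $\beta_\eta$ differs from $\sum_\alpha\gamma^\eta_\alpha(0)$ by a constant determined by $S$. We include this event in the choice of realizations. Step 2 then gives, uniformly in $S$,
$$0\le\gamma^\eta_\alpha-\gamma^0_\alpha\le2\sqrt\eta+C/\ln(1/\eta)+o(1). \tag{A.9}$$

*5. The limit $m\to\infty$.* Now take sets $S$ that satisfy (A.1). By (A.7), $\|\Pi A\Pi\|\le1+o(1)$.

Pass to a subsequence along which, for every $t$, the numbers $\nu_s$, the Taylor coefficients of $\gamma^0_\alpha$, and the values $\gamma^\eta_\alpha(\xi)$ at rational arguments converge. Keep the same notation for the limits. The mean of $\nu$ is at most $k$.

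The Taylor coefficients of the limit $\gamma^0_\alpha$ lie in $[0,\gamma^0_\alpha(0)]$. So this function is analytic in the unit disc, and it is either identically zero or positive on $[0,1)$. By (A.9), $\gamma^\eta_\alpha\to\gamma^0_\alpha$ as $\eta\to0$. For $\eta>0$, equation (A.8) becomes
$$\gamma^\eta_{u,j}\,(1+\lambda'_jZ^\eta_u)=1,\qquad Z_u^\eta(\xi)=\sum_{s\le t}b_{su}\Big(\frac{\nu_s}{p^\eta_s(\xi)}-\xi\Big). \tag{A.10}$$

Call an index $u$ *exhausted* if $Z^\eta_u(0)\to\infty$ as $\eta\to0$. In that case $\gamma^0_{u,j}\equiv0$ for all $j$. Otherwise all $\gamma^0_{u,j}$ are positive. Call a time $s$ *exhausted* if $b_{su}>0$ only for exhausted $u$. For the other times, $p_s^0>0$ on $[0,1)$.

If $u$ is not exhausted, its equation (A.10) involves no exhausted times, and we may let $\eta\to0$. By analytic continuation, the resulting identity holds for all $\xi\in[0,1)$.

*6. Reduction to Lemma 3.* For a small rational $\eta>0$ put
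$$p_s^*=\begin{cases}p^\eta_s(0),&s\text{ exhausted},\\ \rho\,p^0_s(1/\rho),&\text{otherwise},\end{cases}\qquad Z_u^*=\begin{cases}Z^\eta_u(0),&u\text{ exhausted},\\ Z^0_u(1/\rho),&\text{otherwise}.\end{cases}$$
Then $p_s^*>0$ and $1+\lambda'_1Z^*_u>0$. We claim that
$$p_s^*\ge\sum_ub_{su}\sum_j\frac{\lambda'_j}{1+\lambda_j'Z_u^*},\qquad Z_u^*\le\sum_{s\le t}b_{su}\Big(\frac{\rho\nu_s}{p_s^*}-\frac1\rho\Big).$$

For exhausted $s$, the right side of the first inequality is $p_s^*-\eta$. For other $s$, it tends to $p_s^*/\rho$ as $\eta\to0$.

The second inequality is an equality when $u$ is not exhausted. For exhausted $u$, let $D$ be the sum of $b_{su}\nu_s/p_s^*$ over exhausted $s\le t$. Then $Z_u^*=D+O(1)$ and $D\to\infty$, while the right side is at least $\rho D-1$. This proves the claim.

Thus $p=p^*/\rho$ and $Z=\rho Z^*$ satisfy (A.3) with $\rho\nu$ in place of $\nu$, for every $t$. Lemma 3 gives
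$$\Psi(\lambda/\rho^3)\le\rho^4k.$$

It remains to let $c=\rho^{-3}\uparrow1$. For $y>0$, concavity gives $\varphi_y(cx)\ge c\varphi_y(x)$. For $y\le0$ admissible for $c\lambda$, the value $cy$ is admissible for $\lambda$, and
$$\varphi_y(cx)=\Big(1-\frac{1-c}{1+cy}\Big)\varphi_{cy}(x),\qquad 1+cy>1-1/\lambda_1>0 .$$
Hence $\liminf_{c\uparrow1}\Psi(c\lambda)\ge\Psi(\lambda)$, and $k\ge\Psi(\lambda)$. ∎

**Proof of the Corollary.** Use cycles of length $q+T$ and read all coordinates during the first $q$ steps. The remaining $T$ vectors depend only on the disturbances of the current cycle. Their Gram matrix is block Toeplitz with symbol $\Sigma$, and its eigenvalues do not exceed $\max_\omega\|\Sigma(\omega)\|$.

Apply Theorem 1 in each cycle. By Szegő's theorem for block Toeplitz matrices [19], the sum of $\varphi_y$ over these eigenvalues, divided by $T$, tends to $\frac1{2\pi}\int\operatorname{tr}\varphi_y(\Sigma(\omega))\,d\omega$. The first statement follows for large $T$.

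For the converse, take a model (1) and let the stationary signal be
$$\operatorname{col}(\Phi_1w_t,\ \Phi_2w_{t-1},\ \dots,\ \Phi_Tw_{t-T+1}).$$
Then $H(\omega)^*H(\omega)=K$, so $k_*=r\Psi(\lambda)$. Each step starts a separate copy of the model. By the argument of Lemma 1(b), the readings made in each copy on zero data satisfy (A.1). The proof of Theorem 2 provides models in which every such set has at least $(1-o(1))r\Psi(\lambda)$ elements. ∎

**Proof of Theorem 3.** Let $q_j$ be the eigenvalues of $Q$.

*1. The upper bound.* Number the steps of a cycle $0,\dots,T$, and read all coordinates at step 0. Let $v_t\in\mathbb R^d$ contain the noise at the read coordinates and zeros elsewhere, and put $z_t=\theta_t+v_t$. Apply (4), with $y=4$ and $\varepsilon=1$, to
$$z_t-z_0=Q^{1/2}(w_1+\dots+w_t)+v_t-v_0,\qquad t=1,\dots,T.$$
In constructing the schedule, treat all the $v_t$ as arbitrary and measure the disturbance by $\alpha\sum\|w_t\|^2+\beta\sum\|v_t\|^2$. The Gram matrix is
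$$\alpha^{-1}C_T\otimes Q+\beta^{-1}I+\beta^{-1}\mathbf 1\mathbf 1^{\mathrm T}\otimes I,\qquad (C_T)_{st}=\min(s,t).$$

The determinants $\Delta_T=\det(I+xC_T)$ satisfy $\Delta_{T+1}=(2+x)\Delta_T-\Delta_{T-1}$ with $\Delta_0=\Delta_{-1}=1$. With $2\sinh(\psi/2)=\sqrt x$, this gives
$$\Delta_T=\frac{\cosh((T+\frac12)\psi)}{\cosh(\psi/2)}\le e^{T\sqrt x}.$$
The function $\ln\det(I+\cdot)$ is subadditive on positive semidefinite matrices. So the rate is at most
$$\frac1{\ln5}\Big(\frac{2\operatorname{tr}Q^{1/2}}{\sqrt\alpha}+\frac{4d}\beta\Big)+o(1),\qquad T\to\infty. \tag{A.11}$$
By (3), the risk for $z_t$ is at most $(\alpha+\beta k\sigma^2)^{1/2}$.

Put $a=2\operatorname{tr}Q^{1/2}/(k\ln5)$ and take any $c>\sigma\sqrt{4d/\ln5}$. Choose
$$\sqrt\alpha=a+c,\qquad\beta=\frac{4d(a+c)}{kc\ln5}.$$
The main term of (A.11) then equals $k$, and
$$\alpha+\beta k\sigma^2\le(a+c)(a+2c)\le(a+3c/2)^2.$$
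An arbitrarily small increase of $\alpha$ absorbs the term $o(1)$. Passing from $z_t$ to $\theta_t$ adds at most $\sigma\sqrt k\le\sigma\sqrt d$ to the risk. Since $\frac32\sqrt{4/\ln5}+1<4$, the upper bound follows.

*2. The lower bound due to noise.* Fix a procedure of rate $k$ and consider the vectors $h$ that it uses on zero data up to time $T$. Some unit vector $x$ satisfies $\sum(h^{\mathrm T}x)^2\le(kT+o(T))/d$.

For $c<\sigma\sqrt d$ and large $T$, the trajectories $\theta_t=\pm cx$, $t\ge1$, with noise $v=-h^{\mathrm T}\theta_t$ are both admissible. Both give zero data, so the risk is at least $\sigma\sqrt d$.

*3. The lower bound due to drift.* Let $\varepsilon$ exceed both the risk and $\|Q\|^{1/2}/2$. Rescale so that $\varepsilon=1$; then $q_j<4$. Take $v=0$.

The form $\sum_{s\le t}(\|w_s\|^2-\|\theta_s\|^2)$ is positive definite on the disturbances that give zero data up to time $t$. Otherwise a violating disturbance and its negative, scaled to energy $T$, would force a risk of at least 1.

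Let $P_t$ be the covariance of $\theta_t$ under the Gaussian measure with this form as its precision. It is obtained from $P_{t-1}$ in three operations:

1. Replace $P_{t-1}$ by $P=P_{t-1}+Q$.
2. For each measurement with $Ph\ne0$, replace $P$ by $P-Phh^{\mathrm T}P/(h^{\mathrm T}Ph)$. Call the result $P_t^+$.
3. Put $P_t=P_t^+(I-P_t^+)^{-1}$. Positive definiteness of the form ensures $P_t^+\prec I$.

Put $\omega_j=2\arcsin(\sqrt{q_j}/2)$ and $\chi=(\pi+\max_j\omega_j)/2<\pi$. Define
$$Z=-\tfrac12I+\mathrm i\,(Q^{-1}-\tfrac14I)^{1/2}.$$
The eigenvalues of $Z$ have arguments $(\pi+\omega_j)/2$. The eigenvalues of $I+ZQ$ are $e^{\mathrm i\omega_j}$, and $(I+ZQ)(I+Z)=Z$.

For $P\succeq0$, the numerical range of $B=I+P^{1/2}ZP^{1/2}$ avoids zero and lies in the sector of arguments $[0,\chi]$. Hence $\det(I+ZP)=\det B$ has a continuous argument $\Theta(P)\in[0,d\chi]$ with $\Theta(0)=0$.

A measurement changes $P$ along the path $P^{1/2}(I-uee^{\mathrm T})P^{1/2}$, $0\le u\le1$, for some unit vector $e$. Along this path the determinant equals
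$$\det B\cdot(1-u+u\,e^{\mathrm T}B^{-1}e).$$
The number $e^{\mathrm T}B^{-1}e$ is the conjugate of $x^*Bx$ for $x=B^{-1}e$, so its argument lies in $[-\chi,0]$. Thus a measurement lowers $\Theta$ by at most $\chi$.

On the other hand,
$$I+Z(P_t+Q)=(I+ZQ)(I+ZP_t^+)(I-P_t^+)^{-1}.$$
By continuity from $P_t^+=0$, this gives $\Theta(P_t+Q)=\Theta(P_t^+)+\sum_j\omega_j$. Since $\Theta$ is bounded, we must have $k\chi\ge\sum_j\omega_j$.

Finally, $\sqrt{q_j}\le\omega_j\le\frac\pi2\sqrt{q_j}$. In the original scale we obtain
$$\varepsilon+\tfrac12\|Q\|^{1/2}\ge\frac{2\operatorname{tr}Q^{1/2}}{\pi k}.$$
Letting $\varepsilon$ decrease to the larger of the risk and $\|Q\|^{1/2}/2$ gives the remaining inequality in (6). ∎
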